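\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\G}{{\mathcal G}}
\newcommand{\I}{{\bf 1}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}

\begin{document}
\title{H\'ajek's inequality and linear rank statistics for $\alpha$-dependent sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We extend H\'ajek's variance inequality for linear rank statistics to $\alpha$-dependent sequences. The sum of the squared scores is replaced by the quantile integral of Doukhan, Massart and Rio. The observations need be neither stationary nor mixing, and their marginal distributions are arbitrary. We deduce H\'ajek's projection theorem and the asymptotic normality of rank statistics with unbounded scores as soon as this integral is finite. For every dependence rate and every monotone square integrable score, we show that this condition cannot be weakened. We also obtain corrected rank tests which are valid under the same condition.
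\end{abstract}

\section{Introduction and main results}

Let $X_1,\dots,X_N$ be real-valued random variables with distribution functions $F_1,\dots,F_N$. Let $R_i$ be the rank of $(X_i,\omega_i)$ in the lexicographic order. Here the $\omega_i$, which only serve to break ties, are iid, uniform on $[0,1]$ and independent of the observations. A simple linear rank statistic is a variable
$$
S=\sum_{i=1}^N c_i\,a(R_i),
$$
where the regression constants $c_i$ and the scores $a(k)$ are real numbers. If the $c_i$ indicate the second of two samples, then $a(k)=k$ gives the Mann-Whitney test. The scores $\Phi^{-1}(k/(N+1))$, $-\log(1-k/(N+1))$ and $\I_{k>N/2}$ give the normal scores, Savage and median tests. Other choices of the $c_i$ give tests for trend or regression.

For independent observations the general theory is due to H\'ajek \cite{H}. It rests on his inequality for monotone scores and continuous $F_i$'s,
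\begin{equation}\label{hajek}
\Var(S)\le 21\max_{i}(c_i-\bar c)^2\sum_{k=1}^N(a(k)-\bar a)^2 ,
\end{equation}
where the bars denote averages. Dedecker and Sauli\`ere \cite{DS} treated the Mann-Whitney statistic for two stationary $\alpha$-dependent samples. They used the Hoeffding decomposition of $U$-statistics, which is not available for general scores. Our aim is to obtain the whole of H\'ajek's theorem, inequality included, for this kind of dependence.

\begin{Definition}
A \emph{rate} is a non-increasing sequence $\alpha=(\alpha(k))_{k\ge0}$ of non-negative numbers with $\alpha(0)=1$. Let $f_{i,x}=\I_{X_i\le x}-F_i(x)$. The vector $(X_1,\dots,X_N)$ is \emph{$\alpha$-dependent} if, for all $1\le l<i\le j\le N$ and all real $x,y$,
\begin{align}
\|\E(f_{i,x}|X_1,\dots,X_l)\|_1&\le\alpha(i-l),\label{a1}\\
\|\E(f_{i,x}f_{j,y}|X_1,\dots,X_l)-\E(f_{i,x}f_{j,y})\|_1&\le\alpha(i-l).\label{a2}
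\end{align}
\end{Definition}

For a stationary sequence, this holds as soon as the coefficients $\alpha_{2,\bf X}(k)$ of \cite{DGM,DS} are at most $\alpha(k)$. These coefficients are bounded by a multiple of the strong mixing coefficients of Rosenblatt. They also tend to zero for many non-mixing processes.

\begin{Definition}
For a function $J$ on $(0,1)$, let $Q_J$ be the non-increasing rearrangement of $|J|$, and let
$$
\|J\|_\alpha^2=\sum_{k\ge0}\int_0^{\alpha(k)}Q_J^2(u)\,du,\qquad v(u)=\sum_{k\ge0}\min\{u,\alpha(k)\}.
$$
A vector of scores $a$ is identified with the step function $u\mapsto a(\lceil Nu\rceil)$.
\end{Definition}

The condition $\|J\|_\alpha<\infty$ is that of Doukhan, Massart and Rio \cite{DMR} for the central limit theorem for partial sums. Our main result is the following inequality.

\begin{Theorem}\label{ineq}
There is an absolute constant $C$ such that, for any rate $\alpha$, any $\alpha$-dependent vector $(X_1,\dots,X_N)$, any constants $c_i$ and any monotone scores $a$,
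\begin{equation}\label{main}
\Var\Big(\sum_{i=1}^Nc_i\,a(R_i)\Big)\le C\,N\max_i c_i^2\;\|a\|_\alpha^2 .
\end{equation}
\end{Theorem}

One may replace $c_i$ by $c_i-\bar c$ and $a$ by $a-\bar a$ on the right-hand side. For independent variables one can take $\alpha(k)=0$ for $k\ge1$, and \eqref{main} is then \eqref{hajek} up to the value of $C$. By Jensen's inequality, \eqref{main} remains true if tied observations receive their average score.

We turn to the limit theorem. Let $H=N^{-1}\sum_iF_i$ and
$$
U_i=H(X_i-)+\omega_i\big(H(X_i)-H(X_i-)\big),
$$
so that $U_i=H(X_i)$ when the $F_i$ are continuous. For real $u$, let
$$
p_i(u)=\PP(U_i\le u),\qquad e_i(u)=\I_{U_i\le u}-p_i(u),\qquad g(u)=\frac1N\sum_{i=1}^Nc_i\,p_i(u).
$$
From now on $|c_i|\le1$. Since $\sum_ip_i(u)=Nu$ on $[0,1]$, the function $g$ is $1$-Lipschitz.

We call $J$ \emph{admissible} if it is the difference of two non-decreasing right-continuous functions on $(0,1)$ with finite norm $\|\cdot\|_\alpha$. We call it \emph{absolutely continuous} if these two functions are so on compact subintervals of $(0,1)$. The rank statistic and, in the absolutely continuous case, its linear part are
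$$
S_N(J)=\sum_{i=1}^Nc_i\,J\Big(\frac{R_i}{N+1}\Big),\qquad
L_N(J)=\sum_{i=1}^N\int_0^1(g'(u)-c_i)\,e_i(u)\,J'(u)\,du .
$$
In the asymptotic statements, $\alpha$ and $J$ are fixed, and $o(\cdot)$ is uniform over all $\alpha$-dependent vectors and all $c\in[-1,1]^N$. In particular, triangular arrays are allowed.

\begin{Theorem}\label{proj}
Let $\alpha$ be a summable rate, and let $J$ be admissible and absolutely continuous. Write $S_N=S_N(J)$. Then:
\begin{enumerate}
\item $\|S_N-\E S_N-L_N(J)\|_2=o(\sqrt N)$.
\item The Wasserstein distance of order $1$ between the law of $S_N-\E S_N$ and ${\mathcal N}(0,\Var(S_N))$ is $o(\sqrt N)$. Hence $(S_N-\E S_N)/\sqrt{\Var(S_N)}$ converges in distribution to ${\mathcal N}(0,1)$ whenever $\liminf\Var(S_N)/N>0$.
\item If moreover $\int_0^1\sqrt{v(u(1-u))}\,|J'(u)|\,du<\infty$, then $\E S_N=\sum_ic_i\,\E J(U_i)+o(\sqrt N)$.
\end{enumerate}
\end{Theorem}

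For independent variables, Items 1 and 2 are H\'ajek's extension \cite{H} of the Chernoff-Savage theorem \cite{CS}, and Item 3 is due to Hoeffding \cite{Ho}. Chernoff-Savage theorems for dependent data were proved by Fears and Mehra \cite{FM} under $\phi$-mixing, and by Denker and R\"osler \cite{DR} and Harel and Puri \cite{HP} under several mixing conditions, including strong mixing. As far as we know, all such results require more than square integrability of $J$, even for independent variables, and none reaches the condition of \cite{DMR}. One can also go through weighted empirical processes, but the theorem of Shao and Yu \cite{SY} needs strong mixing coefficients of order $k^{-\beta}$ with $\beta>1+\sqrt2$. For the Mann-Whitney statistic and other two-sample $U$-statistics, see also \cite{Se,DSZ,DGS}. For partial sums, the analogue of \eqref{main} is Rio's inequality \cite{Ri}.

Here are some sufficient conditions for $\|J\|_\alpha<\infty$.
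\begin{center}
\begin{tabular}{|l|l|}
\hline
Scores & Condition\\ \hline
bounded & $\sum_k\alpha(k)<\infty$\\
normal & $\sum_k\alpha(k)\log k<\infty$\\
Savage & $\sum_k\alpha(k)(\log k)^2<\infty$\\
$J\in{\mathbb L}^p$, $p>2$ & $\sum_kk^{2/(p-2)}\alpha(k)<\infty$\\ \hline
\end{tabular}
\end{center}
For instance, a stationary orbit of the Liverani-Saussol-Vaienti map with parameter $\gamma$, read backwards, is $\alpha$-dependent with $\alpha(k)=O(k^{-(1-\gamma)/\gamma})$; see \cite{DGM}. The first three lines therefore apply in the whole short-range region $\gamma<1/2$.

\begin{Remark}
As in \cite{H,PS}, we write $S$ as a mixture of the statistics $\sum_ic_i\I_{R_i\le k}$. The triangle inequality then only leads to the integral of Item 3. To obtain \eqref{main}, one has to show that these statistics are almost orthogonal when the values of $k$ have different orders of magnitude. They are not close to linear statistics, because $g$ is merely Lipschitz. We approximate them instead by sums with bounded \emph{predictable} coefficients (Proposition \ref{clark}), whose covariances obey the same bound as those of linear statistics.
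\end{Remark}

\section{Rank tests for dependent observations}

We now consider the hypothesis $H_0:F_1=\dots=F_N$. It puts no constraint on the dependence structure, which may change with time or differ from one sample to another. Under $H_0$, the function $J$ may have jumps and no centering is needed.

Assume that $\sum_ic_i=0$. Cut $\{1,\dots,N\}$ into consecutive intervals $I$ of length $\ell_N$, the last one being possibly shorter. With $a(k)=J(k/(N+1))$, let
$$
V_N=\sum_I\Big(\sum_{i\in I}c_i\,(a(R_i)-\bar a)\Big)^2 .
$$
Block estimators for the Wilcoxon scores were studied in \cite{DFSVW}.

\begin{Theorem}\label{test}
Let $\alpha$ be a summable rate and let $J$ be admissible. Assume that $H_0$ holds and that $\sum_ic_i=0$. Then:
\begin{enumerate}
\item $\|S_N-\sum_ic_iJ(U_i)\|_2=o(\sqrt N)$, and Item 2 of Theorem \ref{proj} holds.
\item If $\ell_N\to\infty$ and $\ell_N=o(\sqrt N)$, then $\|\sqrt{V_N}-\sqrt{\Var(S_N)}\|_2=o(\sqrt N)$.
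\end{enumerate}
Consequently, $S_N/\sqrt{V_N}$ converges in distribution to ${\mathcal N}(0,1)$ if $\liminf\Var(S_N)/N>0$.
\end{Theorem}

The statistic $S_N/\sqrt{V_N}$ depends on the data only through the ranks. It gives corrected versions of all the tests mentioned in the introduction. Scale tests such as those of Mood and Klotz are also covered, since their scores are differences of monotone functions.

\section{Optimality of the assumptions}

For partial sums, the optimality of the condition $\|J\|_\alpha<\infty$ is known from \cite{DMR,Br}. One might hope that ranks behave better, since the extreme scores are not random. This is not the case.

\begin{Proposition}\label{nec}
Let $\alpha$ be a rate tending to $0$. Let $J$ be monotone, right-continuous, non-constant and square integrable, with $\|J\|_\alpha=\infty$. There is a stationary $\alpha$-dependent sequence with uniform marginals, whose strong mixing coefficients are also at most $\alpha(k)$, with the following property. If $S_{2n}(J)$ is the two-sample statistic computed from two independent stretches of length $n$, then $(S_{2n}(J)-b_n)/\sqrt n$ is not tight, whatever the constants $b_n$.
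\end{Proposition}

The variance bound for partial sums only uses \eqref{a1}. For ranks, \eqref{a2} cannot be dropped.

\begin{Proposition}\label{two}
There are $c>0$ and, for arbitrarily large $N$, vectors satisfying \eqref{a1} with $\alpha=(1,1,0,0,\dots)$, constants $c_i\in\{0,1\}$ and non-zero monotone scores $a$, such that $\Var(S)\ge c\,(\log N)\,N\|a\|_\alpha^2$.
\end{Proposition}

\section{Proofs}

\subsection{Preliminaries}

We write $x\ll y$ for $x\le Cy$. The constant is absolute until the end of Subsection \ref{pf1}, and may depend on $\alpha$ and $J$ afterwards.

We may assume that $v(1)\le N$. Indeed, in Theorem \ref{ineq} one can set $\alpha(k)=0$ for $k\ge N$, and in the other two theorems $N$ is large. The function $v$ is concave and non-decreasing, $v(u)\ge u$ on $[0,1]$, and $\|J\|_\alpha^2=\int_0^1Q_J^2\,dv$. The \emph{reflection} $(X_i,\omega_i)\mapsto(-X_i,1-\omega_i)$ reverses the ranks, changes $U_i$ into $1-U_i$, and preserves $\alpha$-dependence.

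Let $\F_l=\sigma(X_i,\omega_i:i\le l)$, which is trivial for $l\le0$. For $l<i\le j$,
\begin{equation}\label{dep}
\begin{gathered}
\|\E(e_i(u)|\F_l)\|_1\le\alpha(i-l),\\
\|\E(e_i(u)e_j(u')|\F_l)-\E(e_i(u)e_j(u'))\|_1\le\alpha(i-l).
\end{gathered}
\end{equation}
Indeed, for $0<u<1$ there are $x$ and $t$ such that $\I_{U_i\le u}=\I_{X_i<x}+\I_{X_i=x,\,\omega_i\le t}$ almost surely. Integrating in $\omega_i$ gives a convex combination of $\I_{X_i<x}$ and $\I_{X_i\le x}$. This proves the first bound, and the second one for $i<j$. For $i=j$ and $u\le u'$, the centered product equals $(1-p_i(u'))e_i(u)-p_i(u)e_i(u')$, and the first bound applies.

It follows that, for $t\le u$ and any $t'$,
\begin{equation}\label{cov}
|\E(e_i(t)e_j(t'))|\le\min\{p_i(u),\alpha(|i-j|)\},
\end{equation}
while by concavity
\begin{equation}\label{sum}
\sum_{i,j}\min\{p_i(u),\alpha(|i-j|)\}\le2\sum_iv(p_i(u))\le2Nv(u).
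\end{equation}
Let
$$
\xi(u)=\sum_{i=1}^Ne_i(u),\qquad\zeta(u)=\sum_{i=1}^Nc_ie_i(u).
$$
The same computation for the indicator of an interval gives, for all real $u,u'$,
\begin{equation}\label{incr}
\max\big\{\|\xi(u)-\xi(u')\|_2^2,\ \|\zeta(u)-\zeta(u')\|_2^2\big\}\le4Nv(|u-u'|).
\end{equation}

Let $q$ be the smallest positive integer such that $Nv(q/N)\le q^2$. Then $q\le N$. By concavity,
\begin{equation}\label{q1}
Nv(x/N)\le qx\quad\text{for }x\ge q,\qquad Nv(k/N)\ge k(q-1)\quad\text{for }1\le k\le q-1 .
\end{equation}
Moreover $\alpha(q)<q/N$, since otherwise $Nv(q/N)\ge q(q+1)$. Therefore
\begin{equation}\label{q2}
\sum_{k\ge q}\alpha(k)\le v(q/N)\le q^2/N .
\end{equation}
If $\alpha$ is fixed and summable, then $v(0+)=0$, so that $q=o(\sqrt N)$. Finally, let
$$
s(u)=\max\big\{q,\sqrt{Nv(u)}\big\}.
$$

\subsection{Proof of Theorem \ref{ineq}}\label{pf1}

The proof relies on two approximations, whose relative errors are powers of $q/s(u)$. The first one is a representation of Bahadur's type \cite{Ba} for
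$$
\Sigma(u)=\sum_{i=1}^Nc_i\I_{R_i<(N+1)u}.
$$
Note that $\Sigma(k/N)=\sum_ic_i\I_{R_i\le k}$.

\begin{Proposition}\label{bah}
Let $u\in[0,1]$, $s=s(u)$ and $\rho(u)=\Sigma(u)-\zeta(u)-Ng(u-\xi(u)/N)$. Then $\|\rho(u)\|_2\ll s\,(q/s)^{1/15}$.
\end{Proposition}

The second one deals with the nonlinear term. A \emph{sum of level $u$} is a variable $Z=\sum_iZ_i$, where $Z_i=\int e_i(t)\,\nu_i(dt)$ and the $\nu_i$ are non-random signed measures on $[0,u]$ of total variation at most $1$. The main example is $\xi(u)$. Let $I_b=((b-1)q,bq]\cap\{1,\dots,N\}$ for $1\le b\le\bar b=\lceil N/q\rceil$, and
$$
\G_b=\F_{bq},\qquad B_b=\sum_{i\in I_b}Z_i,\qquad D_b=B_b-\E(B_b|\G_{b-2}).
$$
Set $B_b=D_b=0$ for the other values of $b$. Both $|B_b|$ and $|D_b|$ are at most $q$. A \emph{transform} of $Z$ is a variable
$$
T=\sum_b\theta_bD_b,\qquad\text{where $\theta_b$ is $\G_{b-2}$-measurable and $|\theta_b|\le1$.}
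$$
Every transform is centered.

\begin{Proposition}\label{clark}
Let $Z$ be a sum of level $u$, let $s=s(u)$, and let $f$ be $1$-Lipschitz. There is a transform $T$ of $Z$ such that
$$
\Big\|f(Z)-\int f\,d{\mathcal N}(0,\E Z^2)-T\Big\|_2\ll s\,(q/s)^{1/9}.
$$
\end{Proposition}

This is an approximate form of Clark's representation formula \cite{Cl}. We first derive the theorem from the two propositions, and prove them afterwards.

\medskip

By considering the positive and negative parts of $a$, and by reflection, we may assume that $a$ is non-negative and non-increasing. Let $a(N+1)=0$, $d_k=a(k)-a(k+1)\ge0$ and $A=\sqrt N\|a\|_\alpha$. Then $S=\sum_kd_k\Sigma(k/N)$, and
\begin{equation}\label{A}
A^2=N\sum_{k,l}d_kd_l\,v\Big(\frac{k\wedge l}N\Big),\qquad a(k)\sqrt{Nv(k/N)}\le A .
\end{equation}

\emph{Step 1: the extreme ranks.} Since $|\Sigma(k/N)|\le k$, we get from \eqref{q1} and \eqref{A} that
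\begin{equation}\label{extreme}
\Big|\sum_{k<q}d_k\Sigma(k/N)\Big|\le\sum_{k<q}a(k)\le\sum_{k<q}\frac A{\sqrt{k(q-1)}}\le2A .
\end{equation}

For $k\ge q$, let $s_k=s(k/N)$. Apply Proposition \ref{bah}, and then Proposition \ref{clark} with $Z=\xi(k/N)$ and $f(x)=Ng((k-x)/N)$. We obtain
\begin{equation}\label{dec}
\Sigma(k/N)=\mu_k+\zeta(k/N)+T_k+r_k,\qquad\|r_k\|_2\ll s_k(q/s_k)^{1/15},
\end{equation}
where $\mu_k$ is non-random and $T_k$ is a transform of $\xi(k/N)$.

\smallskip

\emph{Step 2: the remainders.} For $k\ge q$ we have $Nv(k/N)\ge\max\{1,(q-1)^2\}\ge q^2/4$, so that $a(k)s_k\le2A$. Hence the sum of the $d_k$ over those $k\ge q$ for which $2^jq\le s_k<2^{j+1}q$ is at most $2A/(2^jq)$. Consequently
\begin{equation}\label{rem}
\sum_{k\ge q}d_k\|r_k\|_2\ll A\sum_{j\ge0}2^{-j/15}\ll A .
\end{equation}

\emph{Step 3: the main terms.} Let $u\le u'$, and let $T,T'$ be transforms of $\xi(u)$ and $\xi(u')$, with coefficients $\theta_b$ and $\theta'_b$. We claim that
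\begin{equation}\label{TT}
|\E(TT')|\le4Nv(u).
\end{equation}
Blocks with $|b-b'|\ge2$ contribute nothing to $\E(TT')$. Let $|b-b'|\le1$, $i\in I_b$ and $j\in I_{b'}$, and put
$$
\tilde e_i=e_i(u)-\E(e_i(u)|\G_{b-2}),\qquad\tilde e'_j=e_j(u')-\E(e_j(u')|\G_{b'-2}).
$$
These variables are bounded by $1$, and $\|\tilde e_i\|_1\le2p_i(u)$. Both $\G_{b-2}$ and $\G_{b'-2}$ are contained in $\F_{i\wedge j}$. Conditioning on $\F_{i\wedge j}$ and using \eqref{dep}, we get
$$
|\E(\theta_b\theta'_{b'}\tilde e_i\tilde e'_j)|\le2\min\{p_i(u),\alpha(|i-j|)\},
$$
and \eqref{TT} follows from \eqref{sum}. Likewise $|\E(\zeta(u)\zeta(u'))|\le2Nv(u)$. By the identity in \eqref{A},
$$
\Big\|\sum_{k\ge q}d_k\big(\zeta(k/N)+T_k\big)\Big\|_2\ll A .
$$
Together with \eqref{extreme}, \eqref{dec} and \eqref{rem}, this proves Theorem \ref{ineq}. \qed

\medskip

The two propositions will first be proved in ${\mathbb L}^1$. The last item of the next lemma then gives the bounds in ${\mathbb L}^2$.

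\begin{Lemma}\label{lem}
Let $Z$ be a sum of level $u$ and $s=s(u)$. Let $W=\sum_bD_b$ and $\Gamma_b=D_b^2+2D_{b-1}D_b$. Then:
\begin{enumerate}
\item $\E Z^2\le2s^2$, $\ \sum_b\E D_b^2\le\sum_b\E B_b^2\le2s^2$, and $\|Z-W\|_2\le2q$.
\item $\sum_b\|\E(B_b^2|\G_{b-2})-\E B_b^2\|_1\ll q^2$ and $\sum_b\|\E(\Gamma_b|\G_{b-3})-\E\Gamma_b\|_1\ll q^2$.
\item If $|Y|\ll s+|Z|+|T|$ for some transform $T$ of $Z$, then $\|Y\|_2\ll\|Y\|_1^{1/3}s^{2/3}+q$.
\end{enumerate}
\end{Lemma}

\begin{proof}
The $Z_i$ satisfy \eqref{dep} and \eqref{cov}, so the first two bounds follow from \eqref{sum}. By \eqref{q2},
\begin{equation}\label{far}
\sum_{b'\ge b}\|\E(B_{b'}|\G_{b-2})\|_1\le q^2/N .
\end{equation}
Since $Z-W=\sum_b\E(B_b|\G_{b-2})$ and $\bar b\le2N/q$, we get
$$
\|Z-W\|_2^2\le2\sum_b\sum_{b'\ge b}\big|\E\big(\E(B_b|\G_{b-2})\,\E(B_{b'}|\G_{b-2})\big)\big|\le2\bar b\,q^3/N\le4q^2 .
$$

Next, expand the products and use \eqref{dep} and \eqref{q2}. This gives
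$$
\|\E(B_b^2|\G_{b-2})-\E B_b^2\|_1+\|\E(B_{b-1}B_b|\G_{b-3})-\E(B_{b-1}B_b)\|_1\ll q^3/N .
$$
By \eqref{far}, we also have $\|\Gamma_b-B_b^2-2B_{b-1}B_b\|_1\ll q^3/N$. Summing over $b$ proves Item 2.

For Item 3, let $\Delta_b=|\E(B_b^2|\G_{b-2})-\E B_b^2|$ and $\Delta=\sum_b\Delta_b$. Let $\chi_b$ be the indicator of $\{\Delta_1+\dots+\Delta_b\le s^2\}$, which is $\G_{b-2}$-measurable. Write $T=T'+T''$ with $T'=\sum_b\chi_b\theta_bD_b$. Separating even and odd $b$, each of $T'$ and $T''$ is a sum of two martingales. Those of $T'$ have increments bounded by $q$ and predictable quadratic variation at most $3s^2$. Burkholder's inequality $\E M^4\ll\E\langle M\rangle^2+\E\max_b|M_b-M_{b-1}|^4$ (see \cite{Bu}) gives $\|T'\|_4\ll s$. On the other hand,
$$
\|T''\|_2^2\ll\E\big((2s^2+\Delta)\I_{\Delta>s^2}\big)\le3\E\Delta\ll q^2 .
$$
The same applies to the transform $W$, and $\|Z-W\|_2\le2q$. Thus $|Y|\le Y'+Y''$, where $Y',Y''\ge0$, $\|Y'\|_4\ll s$ and $\|Y''\|_2\ll q$. By H\"older's inequality,
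$$
\|Y\|_2\le\big\|\min\{|Y|,Y'\}\big\|_2+\|Y''\|_2\le\|Y\|_1^{1/3}\|Y'\|_4^{2/3}+\|Y''\|_2 ,
$$
which proves Item 3.
\end{proof}

\begin{proof}[Proof of Proposition \ref{bah}]
Let $K_u=\#\{1\le k\le N:k<(N+1)u\}$. One has
\begin{equation}\label{Ku}
|K_u-Nu|\le\min\{1,Nu,N(1-u)\}.
\end{equation}
As $U_i<U_j$ implies $R_i<R_j$, the sets $\{i:R_i\le K_u\}$ and $\{i:U_i\le t\}$ are nested. Hence, for every real $t$,
\begin{equation}\label{nest}
|\Sigma(u)-\zeta(t)-Ng(t)|\le\big|K_u-\#\{i:U_i\le t\}\big| .
\end{equation}
Taking $t=u$ and using that $g$ is $1$-Lipschitz, we get
\begin{equation}\label{r1}
|\rho(u)|\le1+2|\xi(u)| .
\end{equation}
Now take $t=\hat u=u-\xi(u)/N$. If $\hat u\in[0,1]$, then $\#\{i:U_i\le\hat u\}-Nu=\xi(\hat u)-\xi(u)$. Otherwise $\xi(\hat u)=0$, and the left-hand side of this identity is at most $|\xi(u)|$ in absolute value. In both cases,
\begin{equation}\label{r2}
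|\rho(u)|\le1+|\xi(\hat u)-\xi(u)|+|\zeta(\hat u)-\zeta(u)| .
\end{equation}

Let $x\ge q$ and $y=(qx^2)^{1/3}\in[q,x]$, and consider the points $u_j=u+jy/N$ with $|j|\le\lceil x/y\rceil$. For $t\in[u_j,u_{j+1}]$, both $|\xi(t)-\xi(u_j)|$ and $|\zeta(t)-\zeta(u_j)|$ are at most $|\xi(u_{j+1})-\xi(u_j)|+2y$. By \eqref{incr} and \eqref{q1}, the increments of $\xi$ and $\zeta$ between $u$ and any $u_j$ have variance at most $8qx$. Therefore
$$
\E\sup_{N|t-u|\le x}\big(|\xi(t)-\xi(u)|+|\zeta(t)-\zeta(u)|\big)\ll y+\sqrt{qx^2/y}\ll y .
$$
Use \eqref{r2} on $\{|\xi(u)|\le x\}$ and \eqref{r1} elsewhere. This gives $\|\rho(u)\|_1\ll(qx^2)^{1/3}+s^2/x$. With $x=s(s/q)^{1/5}$ we obtain $\|\rho(u)\|_1\ll s(q/s)^{1/5}$. The result follows from \eqref{r1} and Item 3 of Lemma \ref{lem}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{clark}]
We follow Lindeberg's method, but we keep the first order terms instead of taking expectations. We may assume that $f(0)=0$. Let $\phi(t,x)=\int f\,d{\mathcal N}(x,t)$. Then $\partial_t\phi=\frac12\partial_x^2\phi$, $|\partial_x\phi|\le1$, and $|\partial_x^j\phi|\ll t^{(1-j)/2}$ for $j=2,3,4$. Put
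$$
h=2(qs^2)^{1/3}\in[2q,2s],\qquad W_b=\sum_{b'\le b}D_{b'},\qquad t_b=h^2+\sum_{b'>b}\E\Gamma_{b'} .
$$
Since $D_b$ and $D_{b'}$ are orthogonal for $|b-b'|\ge2$,
$$
t_b=h^2+\E(W-W_b)^2+2\E(D_bD_{b+1})\ge h^2-2q^2\ge h^2/2 .
$$
Let $\theta_b=\partial_x\phi(t_b,W_{b-2})$ and $\kappa_b=\partial_x^2\phi(t_b,W_{b-3})$. Then $T=\sum_b\theta_bD_b$ is a transform of $Z$. As $|D_b|\le q$ for all $b$, Taylor's formula in $x$ gives
$$
\phi(t_b,W_b)-\phi(t_b,W_{b-1})=\theta_bD_b+\tfrac12\kappa_b\Gamma_b+O\big(qh^{-2}(D_{b-1}^2+D_b^2)\big).
$$
As $t_{b-1}-t_b=\E\Gamma_b$ and $|\E\Gamma_b|\le3q^2\le3qh$, Taylor's formula in $t$ gives
$$
\phi(t_{b-1},W_{b-1})-\phi(t_b,W_{b-1})=\tfrac12\kappa_b\E\Gamma_b+O\big(qh^{-2}|\E\Gamma_b|\big).
$$
Subtract and sum over $b$. By Item 1 of Lemma \ref{lem},
$$
\Big\|\phi(h^2,W)-\phi(t_0,0)-T-\frac12\sum_b\kappa_b(\Gamma_b-\E\Gamma_b)\Big\|_1\ll\frac{qs^2}{h^2}\ll h .
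$$

The variable $\kappa_b$ is $\G_{b-3}$-measurable, and $|\kappa_b|\ll1/h$. Hence $\sum_b\kappa_b(\Gamma_b-\E(\Gamma_b|\G_{b-3}))$ is a sum of three martingales. Since $\Gamma_b^2\le9q^2D_b^2$, its ${\mathbb L}^2$ norm is $\ll qs/h$. With Item 2 of Lemma \ref{lem}, we get
$$
\Big\|\sum_b\kappa_b(\Gamma_b-\E\Gamma_b)\Big\|_1\ll\frac{qs+q^2}h\ll h .
$$
Finally, $\|f(Z)-\phi(h^2,W)\|_1\le2q+h$. Since $t_0=h^2+\E W^2$, we also have
$$
|\phi(t_0,0)-\phi(\E Z^2,0)|\le\big|\sqrt{t_0}-\|Z\|_2\big|\le h+2q .
$$
Thus $Y=f(Z)-\phi(\E Z^2,0)-T$ satisfies $\|Y\|_1\ll h\ll s(q/s)^{1/3}$. As $|Y|\ll s+|Z|+|T|$, Item 3 of Lemma \ref{lem} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{proj}}

As in \cite{H}, the variance inequality reduces the problem to smooth scores.

\smallskip

\emph{Step 1: reduction to polynomials.} Let $J$ be monotone, let $a(k)=J(k/(N+1))$, and let the $b_i$ be measurable functions bounded by $1$. Then
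\begin{equation}\label{cont}
\|a\|_\alpha\le C\|J\|_\alpha,\qquad\Big\|\sum_i\int b_i(u)e_i(u)\,dJ(u)\Big\|_2\le C\sqrt N\|J\|_\alpha ,
\end{equation}
where $C$ is absolute. It is enough to check this for $J$ non-negative and non-increasing. The first bound then follows from $a(\lceil Nu\rceil)\le J(u/2)$. By \eqref{cov} and \eqref{sum}, the square of the second norm is at most $2N\iint v(u\wedge u')\,dJ(u)\,dJ(u')\le2N\int J^2dv$.

By Theorem \ref{ineq} and \eqref{cont}, both $\|S_N(J)-\E S_N(J)\|_2$ and $\|L_N(J)\|_2$ are at most an absolute multiple of $\sqrt N\|J\|_\alpha$ when $J$ is monotone. For such a $J$ with finite norm, let $J_\delta(u)=J(\min\{\max\{u,\delta\},1-\delta\})$. The function $J-J_\delta$ is monotone, and
\begin{equation}\label{trunc}
\|J-J_\delta\|_\alpha^2\le\int_0^{2\delta}Q_{J-J(1/2)}^2\,dv\longrightarrow0\quad\text{as }\delta\to0 .
\end{equation}
If $J$ is absolutely continuous, choose a polynomial $P$ with $P(0)=J_\delta(0+)$ and $\int_0^1|J_\delta'-P'|\le\varepsilon$. Then $J_\delta-P$ is the difference of two non-decreasing absolutely continuous functions, each of norm at most $\varepsilon\sqrt{v(1)}$. Since $S_N$ and $L_N$ are linear in $J$, it suffices to prove Items 1 and 2 for polynomials.

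\smallskip

\emph{Step 2: polynomials.} For any admissible $J$, Fubini's theorem gives
\begin{equation}\label{rep}
S_N(J)-\sum_ic_i\,\E J(U_i)=-\int\big(\Sigma(u)-Ng(u)\big)\,dJ(u).
\end{equation}
Since $s(u)\ll\sqrt N$ and $q=o(\sqrt N)$, Proposition \ref{bah} implies that
\begin{equation}\label{small}
\sup_u\|\rho(u)\|_2=o(\sqrt N).
\end{equation}
Let $J$ be a polynomial, and let $\Psi(u,x)=N(g(u-x/N)-g(u))+xg'(u)$. As $L_N(J)=-\int(\zeta-g'\xi)J'du$, we have
\begin{equation}\label{diff}
S_N(J)-\sum_ic_i\,\E J(U_i)-L_N(J)=-\int_0^1\big(\rho(u)+\Psi(u,\xi(u))\big)J'(u)\,du .
\end{equation}
The function $\Psi(u,\cdot)$ is $2$-Lipschitz and vanishes at $0$. Fix an integer $r$, and on each interval $[j/r,(j+1)/r]$ replace $\xi(u)$ and $J'(u)$ by their values at $j/r$. By \eqref{incr}, this changes the integral of $\Psi(u,\xi(u))J'(u)$ by $O(\sqrt{Nv(1/r)})$ in ${\mathbb L}^2$. Next, a primitive of $g$ has a $1$-Lipschitz derivative, so that for every $x$
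$$
\Big|\int_{j/r}^{(j+1)/r}\Psi(u,x)\,du\Big|\le\frac{x^2}N .
$$
The variable $\xi(j/r)^2/N$ is at most $|\xi(j/r)|$ and has a bounded mean. By Item 3 of Lemma \ref{lem}, its ${\mathbb L}^2$ norm is $O(N^{1/3}+q)=o(\sqrt N)$. Letting $N$ and then $r$ tend to infinity, we see that \eqref{diff} is $o(\sqrt N)$ in ${\mathbb L}^2$. This proves Item 1.

Up to a factor depending only on the polynomial $J$, the variable $L_N(J)$ is a sum of level $1$. Take expectations in Proposition \ref{clark}, and then the supremum over $f$. The Wasserstein distance between the law of $L_N(J)$ and ${\mathcal N}(0,\Var(L_N(J)))$ is thus $o(\sqrt N)$. With Item 1, this proves Item 2.

\smallskip

\emph{Step 3: the centering.} By \eqref{nest} with $t=u$, \eqref{Ku} and \eqref{incr},
$$
|\E\Sigma(u)-Ng(u)|\le|K_u-Nu|+\|\xi(u)\|_2\le C\sqrt{Nv(u(1-u))},
$$
where we used that $\xi(0)=\xi(1)=0$. Hence the expectation of \eqref{rep} is at most $C\sqrt N\int\sqrt{v(u(1-u))}\,|J'(u)|\,du$ in absolute value. By Step 2 it is $o(\sqrt N)$ for polynomials. Since polynomials are dense in ${\mathbb L}^1(\sqrt{v(u(1-u))}\,du)$, Item 3 follows. \qed

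\subsection{Proof of Theorem \ref{test}}

Here the $U_i$ are uniform and $g=0$. We may therefore take $\mu_k=0$ and $T_k=0$ in \eqref{dec}, and the proof of Theorem \ref{ineq} gives $\|S\|_2\le C\sqrt N\|a\|_\alpha$ without centering. By \eqref{cont} and \eqref{trunc}, it suffices to prove Item 1 when $J$ has bounded variation. In that case, by \eqref{rep} and \eqref{small},
$$
S_N(J)-\sum_ic_iJ(U_i)=-\int\rho(u)\,dJ(u)=o(\sqrt N)\quad\text{in }{\mathbb L}^2 .
$$
Moreover $\sum_ic_iJ(U_i)$ is a fixed multiple of a sum of level $1$, and the normal approximation follows from Proposition \ref{clark} as before.

For Item 2, we use that Item 1 is uniform in the regression constants. We may assume that $\int_0^1J=0$. Let $x_i=a(R_i)-J(U_i)$. Choose a sign $\epsilon_I$ for each interval $I$, and let $c_i'=\epsilon_Ic_i$ for $i\in I$. Item 1, applied to the constants $(c'_i-\bar c')/2$, gives $\E(\sum_ic'_i(x_i-\bar x))^2=o(N)$ uniformly in the signs. Averaging over all choices of signs, we get
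$$
\E\sum_I\Big(\sum_{i\in I}c_i(x_i-\bar x)\Big)^2=o(N).
$$
Let $A_I=\sum_{i\in I}c_iJ(U_i)$ and $V_N^*=\sum_IA_I^2$. By \eqref{cont}, the average of the $J(U_i)$ has second moment $O(1/N)$. It follows that
$$
\big\|\sqrt{V_N}-\sqrt{V_N^*}\big\|_2=o(\sqrt N)+O(\sqrt{\ell_N})=o(\sqrt N).
$$

It remains to compare $\sqrt{V_N^*}$ with $\|\sum_IA_I\|_2$. Both are seminorms in $J-\int J$. For monotone $J$, both are at most $C\sqrt N\|J\|_\alpha$ in ${\mathbb L}^2$, by \eqref{cont} and the same averaging over signs. By \eqref{trunc}, we may again assume that $J$ has bounded variation. Then \eqref{dep} gives
$$
\Big|\E V_N^*-\E\Big(\sum_IA_I\Big)^2\Big|\ll N\sum_{k\ge1}\min\{1,k/\ell_N\}\,\alpha(k)=o(N).
$$
Since $|A_I|\ll\ell_N$, it also gives
$$
\Var(V_N^*)\ll\sum_I\E A_I^4+\frac N{\ell_N}\,\ell_N^4\sum_{j\ge1}\alpha(j\ell_N)\ll N\ell_N^2=o(N^2).
$$
This proves Item 2. \qed

\subsection{Proof of Proposition \ref{nec}}

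As in \cite{DMR}, the process will stay for a long time at its extreme values. Let $r(u)=\#\{k\ge0:\alpha(k)>u\}$, so that $r(u)>k$ if and only if $u<\alpha(k)$. After a change of sign and possibly a reflection, $J$ is non-increasing and
\begin{equation}\label{div}
\int_0^\delta(J-\kappa)^2(r-1)\,du=\infty\quad\text{for all }\delta>0,
\end{equation}
where $\kappa$ is a fixed number with $\int_0^1J<\kappa<J(0+)$. Indeed, if $\alpha$ is not summable, then $r$ is not integrable at $0$. If $\alpha$ is summable, we may assume that the positive part of $J$ has infinite norm.

\smallskip

\emph{The process.} Let $\delta_0\in(0,1/4)$ and let $E\subset(0,\delta_0)$ be a Borel set. Independently at each time $t\in{\mathbb Z}$, put at most one mark, whose value has the sub-probability density $\I_E(u)/(2r(u))$. A mark of value $u$ at time $t$ covers the times $t,\dots,t+r(u)-1$. If $i$ is covered, let $X_i$ be the value of the most recent mark covering it. Otherwise let $X_i=w_i$, where the $w_i$ are iid and independent of the marks. On the event that $i$ is covered, $X_i$ has a density at most $\I_E/2$. We can thus choose the law of $w_0$ so that $X_i$ is uniform on $[0,1]$.

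Delete the marks at times $t\le0$. The resulting sequence $(X_i')_{i\ge k}$, where $k\ge1$, is independent of $(X_i)_{i\le0}$. It equals $(X_i)_{i\ge k}$ except on an event of probability at most
$$
\int_E\pi_k(u)\,du\le\frac{\alpha(k)}2,\qquad\text{where }\pi_k=\frac{(r-k)_+}{2r}.
$$
Hence the process is $\alpha$-dependent, and its strong mixing coefficients are at most $\alpha(k)$.

\smallskip

\emph{The variance.} Let $f=J-\E J(w_0)$. As $\delta_0\to0$, $\E J(w_0)$ tends to $\int_0^1J$ uniformly in $E$. Fix $\delta_0$ so small that, for every $E$, one has $f\ge J-\kappa>0$ and $f\ge2\int_0^{\delta_0}f$ on $(0,\delta_0)$.

Let $Y_i=f(X_i)\I_{\{i\text{ is covered}\}}$. Since $f(w_i)$ is centered, $\Cov(J(X_0),J(X_k))=\Cov(Y_0,Y_k)$ for $k\ge1$. Let $Y_k'=Y_k$ if the mark defining $X_k$ is at a time $t\le0$, and $Y_k'=0$ otherwise. Then $Y_k-Y_k'$ is independent of $Y_0$. Given a mark which covers both $0$ and $k$, no other mark covers $0$ or $k$ with probability at least $1-\delta_0$. Therefore
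$$
\E(Y_0Y_k')\ge\frac34\int_Ef^2\pi_k,\qquad\E Y_0\,\E Y_k'\le\Big(\frac12\int_Ef\Big)\int_Ef\pi_k\le\frac14\int_Ef^2\pi_k .
$$
If $E$ is bounded away from $0$, the process is $m$-dependent for some $m$. Summing over $k$, the long-run variance $\sigma_E^2$ of $(J(X_i))$ then satisfies
\begin{equation}\label{low}
\sigma_E^2\ge\frac14\int_E(J-\kappa)^2(r-1)\,du .
\end{equation}
For such a set $E$, Theorem \ref{test} applies with a finitely supported rate. Thus $S_{2n}(J)/\sqrt n$, suitably centered, converges in distribution to ${\mathcal N}(0,\sigma_E^2/2)$.

\smallskip

\emph{The choice of $E$.} We construct sets $E_1\subset E_2\subset\cdots$ bounded away from $0$, starting from $E_0=\emptyset$ and $\delta_1=\delta_0$. Given $E_{j-1}$ and $\delta_j$, use \eqref{div} and \eqref{low} to choose $E_j=E_{j-1}\cup(\delta'_j,\delta_j)$, and then $n_j\ge j$, such that
$$
\sup_b\PP_{E_j}\big(|S_{2n_j}(J)-b|\le j\sqrt{n_j}\big)\le1/2 .
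$$
Suppose that $E_j\subset E\subset E_j\cup(0,\delta)$. The additional marks cover a given time with probability at most $\delta/2$, and the law of $w_0$ changes by $O(\delta)$ in total variation. Hence the law of the two samples changes by $O(n_j\delta)$. Choose $\delta_{j+1}<\delta_j'$ so that this change is at most $1/4$ for $\delta=\delta_{j+1}$. For $E=\bigcup_jE_j$, the supremum above is then at most $3/4$ for every $j$, which excludes tightness. \qed

\subsection{Proof of Proposition \ref{two}}

Let $n_j=4^j$. The sample is made of $r$ consecutive groups. Group $j$ contains $2n_j$ variables with $c_i=1$, each equal to $3j-1$ or $3j+1$ with probability $1/2$. They are followed by $n_j$ variables with $c_i=0$, all equal to $3j$. Under $\PP_1$ all the variables are independent. Under $\PP_2$ the non-constant variables form independent consecutive pairs, the two members of a pair being equal. The marginals are the same in both cases. Hence \eqref{a1} holds under $(\PP_1+\PP_2)/2$ with $\alpha=(1,1,0,0,\dots)$.

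Let $k_j=3(n_1+\dots+n_{j-1})+n_j\le2n_j$ and $a(k)=\sum_{j\le r}2^{-j}\I_{k\le k_j}$. Then $N\|a\|_\alpha^2=2\sum_ka(k)^2=O(r)$. Let $M_j$ be the number of variables equal to $3j-1$. Up to an additive constant,
$$
S=\sum_{j\le r}2^{-j}\min\{M_j,n_j\}.
$$
Now $\E\min\{M_j,n_j\}=n_j-\frac12\E|M_j-n_j|$. As $j\to\infty$, $\E|M_j-n_j|$ is equivalent to $2^j/\sqrt\pi$ under $\PP_1$, and to $2^j\sqrt{2/\pi}$ under $\PP_2$. The two expectations of $S$ thus differ by a quantity of order $r$. Under the mixture, $\Var(S)$ is therefore at least of order $r^2$. Since $r$ is of order $\log N$, the proof is complete. \qed

\section{Other related results}

\subsection{Two stationary samples, independent or adjacent}

Let $(X_i)$ and $(Y_j)$ be stationary sequences with continuous marginal distribution functions $F$ and $G$. Assume that their finite stretches are $\alpha$-dependent for a summable rate $\alpha$. We consider the two situations of \cite{DS}: either the sequences are independent, or $Y_j=f(X_{n+j})$ with $f$ monotone. In both cases the pooled sample $(X_1,\dots,X_n,Y_1,\dots,Y_m)$ is $\alpha$-dependent. Let $N=n+m$ and $c_i=\I_{i>n}$. Write $\sigma_X^2(\psi)=\sum_{k\in{\mathbb Z}}\Cov(\psi(X_0),\psi(X_k))$, and define $\sigma_Y^2$ in the same way.

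\begin{Corollary}
Let $J$ be admissible and absolutely continuous, and assume that $n/N\to\lambda\in(0,1)$. Let $H_\lambda=\lambda F+(1-\lambda)G$, fix $x_0$ with $0<H_\lambda(x_0)<1$, and let
$$
\psi_F(x)=\int_{x_0}^xJ'(H_\lambda)\,dF,\qquad\psi_G(x)=\int_{x_0}^xJ'(H_\lambda)\,dG .
$$
Then $(S_N-\E S_N)/\sqrt N$ converges in distribution to ${\mathcal N}(0,V)$, and $\Var(S_N)/N\to V$, where
$$
V=\lambda(1-\lambda)^2\sigma_X^2(\psi_G)+\lambda^2(1-\lambda)\sigma_Y^2(\psi_F).
$$
\end{Corollary}

\begin{proof}
By Theorem \ref{proj}, it suffices to show that $\Var(L_N(J))/N\to V$. We have $(1-\lambda)dG\le dH_\lambda$ and $\lambda v(F)\le v(H_\lambda)$, and similar bounds with the samples interchanged. The proof of \eqref{cont} then shows that $V\le C\|J\|_\alpha^2$ for monotone $J$. By Step 1 of the proof of Theorem \ref{proj}, we may assume that $J$ is a polynomial.

Up to an additive constant, $L_N(J)$ equals
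$$
\frac nN\sum_{j\le m}\psi_{F,N}(Y_j)-\frac mN\sum_{i\le n}\psi_{G,N}(X_i),
$$
where $\psi_{F,N}$ and $\psi_{G,N}$ are defined with $n/N$ in place of $\lambda$. These functions converge to $\psi_F$ and $\psi_G$ in variation. By \eqref{a1}, the variances of the two terms, divided by $N$, converge to the two terms of $V$. Their covariance is $O(\sum_{k\le N}k\alpha(k))=o(N)$.
\end{proof}

For $J(u)=u$ we recover the limiting variance of \cite{DS}. For adjacent samples, the assumption $\sum_k\beta_{2,\bf X}(k)<\infty$ of that paper is replaced by the weaker one $\sum_k\alpha_{2,\bf X}(k)<\infty$. For independent samples, Theorem 1.1 of \cite{DS} is not formally a special case of ours: it uses an ergodicity assumption instead of \eqref{a2}, and it allows $n/m\to0$.

\subsection{Expected scores}

Let $t_1<\dots<t_N$ be the order statistics of an iid uniform sample. Let $S_N^*(J)$ be the rank statistic with scores $a^*(k)=\E J(t_k)$, as in the Fisher-Yates test. Items 1 and 2 of Theorem \ref{proj} also hold for $S_N^*(J)$.

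Indeed, the map $J\mapsto a^*$ is linear and preserves monotonicity. The average of the densities of the $t_k$ is $1$, so Jensen's inequality gives $\int_0^xQ_{a^*}^2\le\int_0^xQ_J^2$ for all $x$. Hence $\|a^*\|_\alpha\le\|J\|_\alpha$, and Theorem \ref{ineq} again reduces the question to polynomials. For a polynomial, $a^*(k)-J(k/(N+1))=O(1/N)$ uniformly in $k$, so that $S_N^*(J)-S_N(J)$ is bounded.

\end{document}
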